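\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb R} \def\E{\mathbb E} \def\P{\mathbb P} \def\Q{\mathbb Q}
\def\W{\mathbb W} \def\Y{\mathbb Y} \def\HH{\mathbb H} \def\TT{\mathbf T_2}
\def\PP{\mathscr P} \def\C{\mathscr C} \def\A{\mathscr A} \def\Hol{\mathscr H}
\def\I{\mathcal I} \def\J{\mathcal J} \def\K{\mathcal K}
\def\d{\mathrm d} \def\e{\mathrm e} \def\rr{\rho} \def\vv{\varepsilon}
\def\Var{\operatorname{Var}} \def\sgn{\operatorname{sgn}} \def\supp{\operatorname{supp}}
\def\<{\langle} \def\>{\rangle}

\title{\bf Talagrand Inequality on Free Path Space under $L^p$ Distances:
Admissible Initial Laws for Non-degenerate Stochastic Reaction Diffusion Equations}
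\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the uniform distance, the path law of a stochastic reaction diffusion equation with
Lipschitz coefficients and bounded noise satisfies the Talagrand inequality exactly when the
initial law does. We ask what replaces this criterion under the $L^p$ distance, $2\le p<\infty$.
For uniformly non-degenerate noise, the class of admissible initial laws is shown to depend on
$p$ only. It contains all $\alpha$-H\"older images of measures satisfying the Talagrand
inequality if and only if $\alpha>\frac p{p+2}$. Conversely, an admissible law with bounded
support is such an image for every $\alpha<\frac p{p+2}$. This holds in a negative Sobolev norm
in general, and in the uniform norm for finite-dimensional or uniformly smooth data.
In particular, there are admissible laws which are purely atomic and not Dirac measures.
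\end{abstract}

\section{Introduction}

Let $\PP(S)$ be the set of probability measures on a Polish space $(S,\rr)$. For $P,Q\in\PP(S)$
we write $\C(Q,P)$ for the set of their couplings, and
$$\W_2(Q,P)^2=\inf_{\pi\in\C(Q,P)}\int\rr^2\,\d\pi,\qquad H(Q|P)=\int\log\frac{\d Q}{\d P}\,\d Q,$$
with $H(Q|P)=\infty$ unless $Q\ll P$. The notation $P\in\TT(c)$ means that the transportation
cost inequality (TCI)
\begin{equation}\label{TCI}
\W_2(Q,P)^2\le c\,H(Q|P)
\end{equation}
holds for all $Q\in\PP(S)$, and $P\in\TT$ means that this is so for some $c<\infty$.

The inequality was discovered by Talagrand \cite{T} for Gaussian measures. It was carried to
Wiener space in \cite{FU} and to path laws of diffusions in \cite{DGW}. For stochastic reaction
diffusion equations driven by space-time white noise with a deterministic initial value, it is
known under the $L^2$ distance \cite{BH,KS} and under the uniform distance \cite{KS,SZ}.
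Later work treats equations on the whole line \cite{LSZ}, singular equations \cite{BHT} and
invariant measures \cite{SZ26}. For a random initial value with law $\mu$, Wang and Zhang
\cite{WZ} used the split argument of \cite{BWY} to prove that the path law $P^\mu$ satisfies the
TCI under the uniform distance if and only if $\mu\in\TT$.

The necessity in \cite{WZ} comes from the Lipschitz continuity of the evaluation at time $0$.
Under an $L^p$ distance the initial value is still determined by the path, but not continuously.
So it is natural to ask:
\begin{center}
\emph{for which $\mu$ does $P^\mu$ satisfy the TCI under the $L^p$ distance?}
\end{center}
We call such $\mu$ admissible. As far as we know, earlier results on free path space, including
the $L^2$ results of \cite{BWY}, obtain the TCI only from a TCI for $\mu$. The results on mixtures
in \cite{CM,BGMZ,CCN} which give Poincar\'e, log-Sobolev or Talagrand inequalities concern
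overlapping components, whereas the components $P^f$ of $P^\mu=\int P^f\mu(\d f)$ are mutually
singular.

Let $2\le p<\infty$, and assume that the coefficients are Lipschitz and that the noise coefficient
is bounded and bounded away from zero. We prove the following.
\begin{itemize}
\item The admissible class does not depend on the coefficients or on the time horizon
(Theorem \ref{T2}).
\item Every $\alpha$-H\"older image of a $\TT$ measure is admissible if $\alpha>\frac p{p+2}$, and
this is false for $\alpha=\frac p{p+2}$. Conversely, an admissible law with bounded support is an
$\alpha$-H\"older image of a $\TT$ measure for every $\alpha<\frac p{p+2}$. In the converse,
H\"older continuity is measured in a negative Sobolev norm, or in the uniform norm if the support
is finite-dimensional or bounded in $C^\infty$ (Theorem \ref{T3}).
\item For an initial value $X\varphi$ with a bounded random amplitude $X$, the critical value of
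$p$ is given by an explicit formula (Theorem \ref{T4}).
\end{itemize}
The criterion of \cite{WZ} corresponds to the end point $p=\infty$, $\alpha=1$. For finite $p$ the
noise creates the inequality in cases where the initial law has none. For instance, if $X$ has
density proportional to $|x|^a$ on $[-1,1]$, $a\ge0$, the condition is $a<1$ under the uniform
distance and $a<1+\frac4p$ under the $L^p$ distance. Some $X$ taking only dyadic rational values
is admissible for $p=6$ and not for $p=7$. We do not treat $p<2$, and at the critical exponent
itself we decide admissibility only in examples.

Section 2 extends the split argument to kernels which become Lipschitz after a change of measure.
Section 3 reduces the nonlinear equation to the stochastic heat equation. Section 4 relates the
admissible class to H\"older images, and Section 5 contains the explicit formula and examples.
The letter $C$ denotes constants which may change from line to line.

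\section{A general result}

We use freely that $\TT$ is preserved by Lipschitz maps \cite[Lemma 2.1]{DGW}, and that Gaussian
measures on separable Banach spaces belong to $\TT$ \cite{T,FU}.

Let $(Z,d)$ and $(S,\rr)$ be Polish spaces, and let $\{P^z\}_{z\in Z}$ be a probability kernel from
$Z$ to $S$. Put $P^\gamma=\int_ZP^z\gamma(\d z)$ for $\gamma\in\PP(Z)$. In the next result no
continuity of $z\mapsto P^z$ is assumed.

\begin{thm}\label{T1}
Assume that $P^z\in\TT(c_1)$ for all $z\in Z$. Let $\{R^z\}_{z\in Z}$ be a probability kernel with
$R^z=D_zP^z$ and
\begin{equation}\label{G1}
P^z(D_z^2)\le K,\quad z\in Z,
\end{equation}
such that for any $z,z'\in Z$ some $\Pi\in\C(R^z,R^{z'})$ satisfies
\begin{equation}\label{G2}
\int(1+D_z(\xi))\rr(\xi,\eta)^2\,\Pi(\d\xi,\d\eta)\le c_2\,d(z,z')^2.
\end{equation}
If $\gamma\in\TT(c_0)$, then $P^\gamma\in\TT(C(c_1K+c_0c_2))$ for a universal constant $C$.
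\end{thm}

For $D_z=1$ this is, up to the constant, the direct part of \cite[Theorem 2.1]{WZ}.
To prepare the proof, for a bounded Lipschitz function $g$ on $S$ and $M>0$ let
$$\ell_M(\xi)=\sup_{\eta\ne\xi}\Big(\frac{g(\eta)-g(\xi)}{\rr(\xi,\eta)}-M\rr(\xi,\eta)\Big)^+,
\qquad|\nabla^+g|(\xi)=\limsup_{\eta\to\xi}\frac{(g(\eta)-g(\xi))^+}{\rr(\xi,\eta)},$$
with $|\nabla^+g|=0$ at isolated points. Then $\ell_M$ is bounded and lower semicontinuous,
$\ell_M\downarrow|\nabla^+g|$ as $M\uparrow\infty$, and
\begin{equation}\label{SC}
g(\eta)-g(\xi)\le\ell_M(\xi)\rr(\xi,\eta)+M\rr(\xi,\eta)^2,\quad\xi,\eta\in S.
\end{equation}
We say that $P$ satisfies the Poincar\'e inequality with constant $c$ if
$\Var_P(g)\le cP(|\nabla^+g|^2)$ for all bounded Lipschitz $g$. Taylor's formula gives
\begin{equation}\label{EL}
(s-1)^2/s\le4(s\log s-s+1),\quad s\ge1/2.
\end{equation}
In the following lemma, (1) is the linearization of \cite{OV}, and (3) is known on $\R^d$ from
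\cite{BGL}. Semi-convex test functions were used for the TCI in \cite{GRS}.

\begin{lem}\label{L1}
Let $P\in\PP(S)$.
\begin{enumerate}
\item[$(1)$] If $P\in\TT(c)$, then $P$ satisfies the Poincar\'e inequality with constant $c$.
\item[$(2)$] Let $\rr\le r<\infty$. If \eqref{TCI} holds for all $Q\ge\frac12P$, then
$P\in\TT(6c)$. Moreover, for any $Q\in\PP(S)$ with $Q\ge\frac12P$ and $w:=\W_2(Q,P)$, there is a
Lipschitz function $g$ with oscillation at most $r^2$ such that
\begin{equation}\label{DU}
w^2\le Q(g)-P(g),\qquad Q(\ell_1^2)\le4w^2,\qquad P(\ell_1^2)\le8w^2.
\end{equation}
\item[$(3)$] If $P$ has bounded support and satisfies a Poincar\'e inequality, then $P\in\TT$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $V=\Var_P(g)$ and $Q=(1+\vv(g-P(g)))P$ for small $\vv>0$. Then $H(Q|P)\le\vv^2V$.
Integrating \eqref{SC} against an optimal coupling of $P$ and $Q$, we get
$$\vv V=Q(g)-P(g)\le\vv\sqrt{cVP(\ell_M^2)}+Mc\vv^2V.$$
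Divide by $\vv$, let $\vv\to0$, and then let $M\to\infty$.

(2) For any $Q$ let $Q'=\frac12(Q+P)$. By convexity, $\W_2(Q,Q')^2\le\frac12\W_2(Q,P)^2$ and
$H(Q'|P)\le\frac12H(Q|P)$. The triangle inequality then gives
$\W_2(Q,P)\le(2+\sqrt2)\W_2(Q',P)$, and the first assertion follows.

Next, let $\pi\in\C(Q,P)$ be optimal. By Kantorovich duality \cite[Theorem 5.10]{V}, there is a
bounded continuous $h$ such that $g(\xi):=\inf_\zeta\{h(\zeta)+\rr(\xi,\zeta)^2\}$ satisfies
$g(\xi)-h(\zeta)=\rr(\xi,\zeta)^2$ for $\pi$-a.e.\ $(\xi,\zeta)$. The function $g$ is Lipschitz, its
oscillation is at most $r^2$, and $g\le h$. Hence $w^2=Q(g)-P(h)\le Q(g)-P(g)$.
For $\pi$-a.e.\ $(\xi,\zeta)$ and all $\eta$,
$$g(\eta)-g(\xi)\le\rr(\eta,\zeta)^2-\rr(\xi,\zeta)^2\le2\rr(\xi,\zeta)\rr(\xi,\eta)+\rr(\xi,\eta)^2.$$
So $\ell_1(\xi)\le2\rr(\xi,\zeta)$, and $Q(\ell_1^2)\le4w^2$. The last bound follows from $P\le2Q$.

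(3) Replacing $\rr$ by $\rr\wedge r$ with $r$ larger than the diameter of $\supp P$, we may use (2).
Let $Q=FP$ with $F\ge\frac12$, put $H=H(Q|P)$, and take $g$ as in \eqref{DU} with $P(g)=0$.
By \eqref{EL}, $P((F-1)^2/F)\le4H$, and hence $P(F1_{\{F>2\}})\le16H$. If $c$ is the Poincar\'e
constant, then
$$w^4\le\big(P((F-1)g)\big)^2\le4H\,P(Fg^2)\le4H\big(2P(g^2)+16r^4H\big)\le64H(cw^2+r^4H).$$
This implies $w^2\le CH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The assumptions remain true for $\rr\wedge r$, and the corresponding Wasserstein distances increase
to $\W_2$ as $r\uparrow\infty$. So we may assume that $\rr$ is bounded. By Lemma \ref{L1}(2) it
suffices to consider $Q=FP^\gamma$ with $F\ge\frac12$ and $H:=H(Q|P^\gamma)<\infty$.

(1) We begin with the split of \cite{BWY,WZ}. Let $f(z)=P^z(F)\ge\frac12$, $\nu=f\gamma$ and
$Q^z=FP^z/f(z)$. Then $Q=\int Q^z\nu(\d z)$ and
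$$H=H(\nu|\gamma)+\int_ZH(Q^z|P^z)\,\nu(\d z).$$
Since $\W_2^2$ is jointly convex, it follows that
\begin{equation}\label{SP}
H(\nu|\gamma)\le H,\qquad\W_2(Q,P^\nu)^2\le c_1H.
\end{equation}

(2) It remains to bound $w:=\W_2(P^\nu,P^\gamma)$. As $P^\nu\ge\frac12P^\gamma$, we may take $g$ as in
\eqref{DU} for this pair. With $L(z)^2:=P^z(\ell_1^2)$ we have $\nu(L^2)\le4w^2$ and
$\gamma(L^2)\le8w^2$. Let $\pi\in\C(\gamma,\nu)$ be optimal. Then $w^2\le I_1+I_2$, where
$$I_1:=\int_Z(f(z)-1)\big(P^z(g)-R^z(g)\big)\gamma(\d z),\qquad
I_2:=\int_{Z\times Z}\big(R^{z'}(g)-R^z(g)\big)\pi(\d z,\d z').$$
As in \cite{BGMZ,CCN}, the Cauchy--Schwarz inequality, \eqref{G1} and Lemma \ref{L1}(1) give
$$|P^z(g)-R^z(g)|^2\le K\Var_{P^z}(g)\le c_1KL(z)^2.$$
So by \eqref{EL} and \eqref{SP},
$$I_1\le\sqrt{c_1K\,\gamma\big((f-1)^2/f\big)\,\nu(L^2)}\le4w\sqrt{c_1KH}.$$
On the other hand, $R^z(\ell_1^2/D_z)\le L(z)^2$, so \eqref{SC} and \eqref{G2} imply
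$$R^{z'}(g)-R^z(g)\le\int\big\{\ell_1(\xi)\rr(\xi,\eta)+\rr(\xi,\eta)^2\big\}\d\Pi
\le\sqrt{c_2}\,L(z)d(z,z')+c_2d(z,z')^2.$$
Since $\int d^2\,\d\pi\le c_0H$, we obtain $I_2\le w\sqrt{8c_0c_2H}+c_0c_2H$. Therefore
$w^2\le C(c_1K+c_0c_2)H$. Together with \eqref{SP} and the triangle inequality, this finishes the
proof.
\end{proof}

\section{TCI for stochastic reaction diffusion equations under the $L^p$ distance}

Let $E=\{f\in C([0,1]):f(0)=f(1)=0\}$ with the uniform norm, and consider on $E$ the equation
\begin{equation}\label{E1}
\d u_t(x)=\tfrac12u_t''(x)\,\d t+b(u_t(x))\,\d t+\sigma(u_t(x))\,W(\d t,\d x),
\end{equation}
where $W$ is a space-time white noise and $u_0$ is independent of $W$. We make the following
assumption.
\begin{itemize}
\item[{\bf(H)}] $b,\sigma:\R\to\R$ are Lipschitz continuous, and $0<\inf|\sigma|\le\sup|\sigma|<\infty$.
\end{itemize}
Let $P_t$ and $\mathsf p_t(x,x')$ be the Dirichlet semigroup and heat kernel of $\frac12\Delta$ on
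$[0,1]$, and put
$$\I(\phi)_t=\int_0^tP_{t-s}\phi_s\,\d s,\qquad
\J_W(\phi)_t(x)=\int_0^t\!\int_0^1\mathsf p_{t-s}(x,x')\phi_s(x')\,W(\d s,\d x').$$
By \cite{W}, \eqref{E1} has a unique solution in the sense that
$u=P_\cdot u_0+\I(b(u))+\J_W(\sigma(u))$.

From now on $p\in[2,\infty)$ is fixed, and $L^p_T:=L^p([0,T]\times[0,1])$ has norm $\|\cdot\|_p$.
For $u_0$ with law $\mu\in\PP(E)$, let $P^\mu$ be the law of $(u_t)_{t\le T}$ on $L^p_T$. Since
$C([0,T];E)$ embeds continuously and injectively in $L^p_T$, the statement $P^\mu\in\TT$ is the TCI
on the free path space equipped with the $L^p$ distance. For $a>0$ let $G^\mu_{a,T}$ be the law on
$L^p_T$ of $P_\cdot u_0+a\J_W(1)$, and define
$$\A_p:=\{\mu\in\PP(E):\ G^\mu_{1,1}\in\TT\}.$$

\begin{thm}\label{T2}
Assume {\bf(H)}, and let $T>0$ and $\mu\in\PP(E)$. Then $P^\mu\in\TT$ on $L^p_T$ if and only if
$\mu\in\A_p$.
\end{thm}

We will pass from one equation to the other by kernels of the following type.

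\begin{lem}\label{L2}
Let $A,B:\R^2\to\R$ be Lipschitz, with $A$ bounded. For $y\in L^p_T$ the equation
\begin{equation}\label{E2}
v=y+\I(B(y,v))+\J_W(A(y,v))
\end{equation}
has a unique predictable solution $v^y\in L^p(\Omega;L^p_T)$, whose law $\K^y$ does not depend on the
choice of the filtration and of the white noise. If $\gamma\in\TT$ on $L^p_T$, then
$\int\K^y\gamma(\d y)\in\TT$.
\end{lem}

\begin{proof}
For $\lambda>0$ we use the equivalent norm $\|\phi\|:=\|\e^{-\lambda t}\phi\|_p$. The kernel
$\mathsf p_t$ is dominated by the Gaussian kernel on $\R$, whose square has integral $(4\pi t)^{-1/2}$,
and $\int_0^\infty\e^{-2\lambda t}(4\pi t)^{-1/2}\d t=(8\lambda)^{-1/2}$. Hence Young's convolution
inequality and the Burkholder--Davis--Gundy inequality give, for predictable $\phi$,
\begin{equation}\label{CV}
\|\I(\phi)\|\le\lambda^{-1}\|\phi\|,\qquad\E\|\J_W(\phi)\|^p\le\vv^p\,\E\|\phi\|^p,
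\qquad\vv:=C_p\lambda^{-1/4}.
\end{equation}
For $p>2$ we lower the moment by a stopping argument, as in \cite{SZ}. Stopping $\phi$ when
$\|\phi1_{[0,t]}\|$ reaches $r$, we get from \eqref{CV} that
$$\P(\|\J_W(\phi)\|>\vv r)\le\P(\|\phi\|\ge r)+r^{-p}\,\E(\|\phi\|\wedge r)^p,\quad r>0.$$
Integrating against $2r\,\d r$ yields
\begin{equation}\label{CV2}
\E\|\J_W(\phi)\|^2\le C_p'\lambda^{-1/2}\,\E\|\phi\|^2.
\end{equation}
For $p=2$ this is already contained in \eqref{CV}.

Fix $\lambda$ large. By \eqref{CV}, the right side of \eqref{E2} is a contraction in $v$. Picard
iteration gives existence, uniqueness and uniqueness in law, and also
\begin{equation}\label{LP}
\E\|v^y-v^{y'}\|_p^p\le C\|y-y'\|_p^p,\quad y,y'\in L^p_T.
\end{equation}

Next we use the Girsanov argument of \cite{DGW}. Let $Q=F\K^y$ have finite relative entropy, let
$v=v^y$ and $\Q=F(v)\P$, and work with the filtration of $W$. By \cite[Lemma 3.1]{KS}, there is an
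adapted field $h$ such that $\tilde W(\d t,\d x):=W(\d t,\d x)-h\,\d t\,\d x$ is a white noise under
$\Q$ and $\E_\Q\|h\|_2^2=2H(Q|\K^y)$. Let $\tilde v$ solve \eqref{E2} with $\tilde W$ in place of $W$.
Under $\Q$ the pair $(v,\tilde v)$ couples $Q$ and $\K^y$, and
$$v-\tilde v=\I\big(B(y,v)-B(y,\tilde v)\big)+\J_{\tilde W}\big(A(y,v)-A(y,\tilde v)\big)+\I\big(A(y,v)h\big).$$
The last term is bounded uniformly in $(t,x)$ by $C\|h\|_2$, and the first has norm at most
$\frac12\|v-\tilde v\|$. As $A$ is bounded, this shows that $\E_\Q\|v-\tilde v\|^2<\infty$. By
\eqref{CV2} the second term can then be absorbed too, and $\E_\Q\|v-\tilde v\|_p^2\le CH(Q|\K^y)$.
Thus $\K^y\in\TT(C)$ with $C$ independent of $y$. In view of \eqref{LP}, Theorem \ref{T1} applies
with $D_y=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $W'$ be a white noise independent of $W$.

(1) Let $a=\frac12\inf|\sigma|$. We show that $G^\mu_{a,T}\in\TT$ implies $P^\mu\in\TT$, by
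separating an additive part from the noise as in \cite{PW}. Take
$$A(y,v)=\sqrt{\sigma(v)^2-a^2},\qquad B(y,v)=b(v),$$
which satisfy the conditions of Lemma \ref{L2}. For $f\in E$ let $Y=P_\cdot f+a\J_{W'}(1)$, and solve
\eqref{E2} with $y=Y$ by Picard iteration in the filtration of $(W,W')$. By independence, the
conditional law of the solution $v$ given $W'$ is $\K^Y$. On the other hand,
$$v=P_\cdot f+\I(b(v))+\J_{W''}(\sigma(v)),\qquad\d W'':=\frac{a\,\d W'+A(Y,v)\,\d W}{\sigma(v)},$$
and $W''$ is a white noise by L\'evy's characterization. So $v$ has law $P^f:=P^{\delta_f}$.
Integrating in $f$ gives $P^\mu=\int\K^y\,G^\mu_{a,T}(\d y)$, and Lemma \ref{L2} applies.

(2) Let $a=2\sup|\sigma|$. We show that $P^\mu\in\TT$ implies $G^\mu_{a,T}\in\TT$. This time take
$$A(y,v)=\sqrt{a^2-\sigma(y)^2},\qquad B(y,v)=-b(y).$$
Let $u$ solve \eqref{E1} with $u_0=f$ and noise $W'$. For $y=u$, \eqref{E2} gives
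$$v=P_\cdot f+\J_{W'}(\sigma(u))+\J_W\big(\sqrt{a^2-\sigma(u)^2}\big)=P_\cdot f+a\J_{W''}(1)$$
for another white noise $W''$. Hence $G^\mu_{a,T}=\int\K^yP^\mu(\d y)$, and Lemma \ref{L2} applies again.

(3) It remains to prove that $G^\mu_{a,T}\in\TT$ implies $G^\mu_{a',T'}\in\TT$ for arbitrary
$a,a',T,T'>0$. Choose $c\in(0,1)$ with $cT'\le T$ and $ca^2\le a'^2$, and let
$$(\mathcal Ly)_t=P_{(1-c)t}\,y_{ct},\quad t\in[0,T'].$$
The operator $\mathcal L:L^p_T\to L^p_{T'}$ has norm at most $c^{-1/p}$, and
$\mathcal L(P_\cdot f)=P_\cdot f$. View $W$ as a cylindrical Brownian motion on $L^2([0,1])$ and put
$\hat W_s=c^{-1/2}W_{cs}$. Then
$$\mathcal L(a\J_W(1))_t=a\int_0^{ct}P_{t-s}\,\d W_s=a\sqrt c\int_0^tP_{t-s}P_{(1-c)s}\,\d\hat W_s.$$
So $\mathcal L$ keeps the initial value and weakens the noise. The missing noise is
$$N_t:=\int_0^tP_{t-s}\big(a'^2-ca^2P_{2(1-c)s}\big)^{1/2}\,\d W'_s.$$
This Gaussian field has bounded variance, so it is a Gaussian element of $L^p_{T'}$. Moreover,
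$\mathcal L(a\J_W(1))+N$ has the same law as $a'\J_W(1)$. Thus $G^\mu_{a',T'}$ is the mixture, over
$y\sim G^\mu_{a,T}$, of the laws of $\mathcal Ly+N$. We conclude by Theorem \ref{T1} with $D_y=1$.
\end{proof}

\section{Admissible initial laws and H\"older images}

Let $\mathbb B$ be a separable Banach space in which $E$ embeds continuously, and let
$\alpha\in(0,1]$. We write $\mu\in\Hol_\alpha(\mathbb B)$ if $\mu=\gamma\circ\Phi^{-1}$ for a measure
$\gamma\in\TT$ on some Polish space $(Z,d)$ and a map $\Phi:Z\to\mathbb B$ such that
\begin{equation}\label{HO}
\|\Phi(z)-\Phi(z')\|_{\mathbb B}\le A\big\{d(z,z')^\alpha+d(z,z')\big\},\quad z,z'\in Z,
\end{equation}
for some constant $A$. In particular, $\Hol_1(E)$ is the class of $\TT$ measures on $E$.

Let $e_j(x)=\sqrt2\sin(j\pi x)$, and let $\HH^{-3}$ be the completion of $E$ under the norm given by
$\|f\|_{-3}^2=\sum_{j\ge1}j^{-6}\<f,e_j\>^2$. We call $\mu\in\PP(E)$ \emph{regular} if $\supp\mu$ is
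either a bounded subset of a finite-dimensional subspace, or bounded in $C^m([0,1])$ for every $m$.

\begin{thm}\label{T3}
Let $\alpha_p=\frac p{p+2}$.
\begin{enumerate}
\item[$(1)$] If $\mu\in\Hol_\alpha(E)$ for some $\alpha>\alpha_p$, then $\mu\in\A_p$.
\item[$(2)$] If $\mu\in\A_p$ has bounded support, then $\mu\in\Hol_\alpha(\HH^{-3})$ for all
$\alpha<\alpha_p$. If $\mu\in\A_p$ is regular, then $\mu\in\Hol_\alpha(E)$ for all $\alpha<\alpha_p$.
\item[$(3)$] There is a regular $\mu\in\Hol_{\alpha_p}(E)$ with $\mu\notin\A_p$.
\end{enumerate}
Consequently, let $\mu$ be regular and put $\alpha(\mu)=\sup\{\alpha:\mu\in\Hol_\alpha(E)\}$, with
$\sup\emptyset=0$. Under {\bf(H)}, $P^\mu$ satisfies the TCI on $L^p_T$ if $\alpha(\mu)>\alpha_p$, and
does not if $\alpha(\mu)<\alpha_p$.
\end{thm}

The proof uses two constructions. The first approximates H\"older functions by Lipschitz ones.
Let $\psi:Z\to\R$ satisfy \eqref{HO} with $\alpha=\frac1{1+\vartheta}$. Since
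$d^\alpha\le2^{-n}+2^{\vartheta n}d$, the functions
$\psi_n(z):=\inf_{z'}\{\psi(z')+2A2^{\vartheta n}d(z,z')\}$, $n\ge0$, satisfy
\begin{equation}\label{AP}
|\psi_n-\psi|\le A2^{-n},\qquad|\psi_n(z)-\psi_n(z')|\le2A2^{\vartheta n}d(z,z').
\end{equation}

The second recovers the initial value from the path. In the rest of the paper,
$$\theta:=2/p,\qquad u:=P_\cdot u_0+\J_W(1)\in L^p_1,$$
so that $\alpha_p=\frac1{1+\theta}$ and $u$ has law $G^\mu_{1,1}$. Let
$\Lambda=\{(k,j):k\ge1,\ 1\le j\le2^k\}$. Using the disjoint time intervals
$\Delta_k=[4^{-k},2\cdot4^{-k}]$, define the linear functionals
$$Y_{k,j}(\xi)=4^k\int_{\Delta_k}\e^{\pi^2j^2t/2}\<\xi_t,e_j\>\,\d t,\quad\xi\in L^p_1,\ (k,j)\in\Lambda.$$
The exponential is at most $\e^{\pi^2}$ on $\Delta_k$. Moreover,
$\e^{\pi^2j^2t/2}\<u_t,e_j\>=\<u_0,e_j\>+\int_0^t\e^{\pi^2j^2s/2}\d\<W_s,e_j\>$. Hence
\begin{equation}\label{YY}
|Y_{k,j}(\xi)|\le C2^{\theta k}\|\xi1_{\Delta_k}\|_p,\qquad Y_{k,j}(u)=\<u_0,e_j\>+2^{-k}N_{k,j},
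\end{equation}
where $\{N_{k,j}\}$ is a centered Gaussian family with uniformly bounded variances, independent of $u_0$.

\begin{proof}[Proof of Theorem \ref{T3}$(1)$]
Let $\gamma$ and $\Phi$ be as in the definition, with $\alpha=\frac1{1+\vartheta}$ and $\vartheta<\theta$.
Applying \eqref{AP} to $z\mapsto\Phi(z)(x)$ for each $x$, we obtain bounded upper semicontinuous
functions $\Phi_n(z)$ on $[0,1]$ with
$$\|\Phi_n(z)-\Phi(z)\|_\infty\le C2^{-n},\qquad\|\Phi_n(z)-\Phi_n(z')\|_\infty\le C2^{\vartheta n}d(z,z').$$
As in the trace method of interpolation theory, we arrange these approximations along the time axis.
Fix $\kappa\in(\vartheta p,2)$. Let $\phi_t(z)$ equal $\Phi_n(z)$ at $t=2^{-\kappa n}$, $n\ge0$, and be
affine in $t$ between these times. Then $\phi_t(z)\to\Phi(z)$ as $t\to0$, and
\begin{align}
\int_0^1\|\partial_t\phi_t(z)\|_\infty^2\,\d t&\le C\sum_{n\ge0}2^{(\kappa-2)n}=:C_1<\infty,\label{A1}\\
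\int_0^1\|\phi_t(z)-\phi_t(z')\|_\infty^p\,\d t&\le C\sum_{n\ge0}2^{(\vartheta p-\kappa)n}d(z,z')^p
=:C_2^p\,d(z,z')^p.\label{A2}
\end{align}
Let $P^z$ and $R^z$ be the laws on $L^p_1$ of
$$P_t\Phi(z)+\J_W(1)_t\qquad\text{and}\qquad P_t\phi_t(z)+\J_W(1)_t$$
respectively. Then $P^\gamma=G^\mu_{1,1}$. The $P^z$ are translates of one Gaussian measure, so they
satisfy the TCI with a common constant. Next,
$$P_t\phi_t(z)-P_t\Phi(z)=\I(h)_t,\qquad h_s:=P_s\partial_s\phi_s(z),$$
and $\|h\|_2^2\le C_1$ by \eqref{A1}. The Cameron--Martin theorem therefore gives $R^z=D_zP^z$ with
$R^z(D_z)=P^z(D_z^2)\le\e^{C_1}$. Finally, couple $R^z$ and $R^{z'}$ by using the same noise.
By \eqref{A2} the two paths are then at distance at most $C_2d(z,z')$, so \eqref{G2} holds with
$c_2=(1+\e^{C_1})C_2^2$. By Theorem \ref{T1}, $G^\mu_{1,1}\in\TT$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}$(2)$]
If the errors $N_{k,j}$ in \eqref{YY} were bounded, $u_0$ would be a H\"older function of $u$. We will
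show that they can be replaced by bounded errors without losing the Poincar\'e inequality.

(a) \emph{Construction of $\gamma$.} For $(k,j)\in\Lambda$ let
$$a_k=\sum_{m\ge k}m2^{-m}=(k+1)2^{1-k},\qquad s_{k,j}=(kj)^2a_k.$$
Let $\Y$ be the Hilbert space of $y\in\R^\Lambda$ with
$\|y\|_\Y^2:=\sum_\Lambda4^{-\theta k}(kj)^{-4}y_{k,j}^2<\infty$. It contains $(s_{k,j})$, because
$\sum_k2^ka_k^2<\infty$. For $f\in E$, let $U^f$ be the product of uniform distributions on the box
$$\mathcal B_f:=\big\{y:\ |y_{k,j}-\<f,e_j\>|\le s_{k,j}+a_k\ \text{for all }(k,j)\in\Lambda\big\}\subset\Y.$$
The measure $\gamma:=\int U^f\mu(\d f)$ has bounded support. Each $U^f$ is a translate of $U^0$, and
$U^0$ is the image of the Gaussian measure $\bigotimes_\Lambda N(0,(s_{k,j}+a_k)^2)$ on $\Y$ under a
coordinatewise $1$-Lipschitz map. So the $U^f$ satisfy the Poincar\'e inequality with a common constant.

For $x\in\Y$, let $V^x$ be the product of the uniform distributions on
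$[x_{k,j}-s_{k,j},x_{k,j}+s_{k,j}]$. Since $\prod_\Lambda(1+(kj)^{-2})\le\e^3$,
\begin{equation}\label{DO}
V^x\le\e^3U^f\quad\text{whenever }|x_{k,j}-\<f,e_j\>|\le a_k\text{ for all }(k,j)\in\Lambda.
\end{equation}

(b) \emph{Estimators with bounded errors.} Let $\tau_m(s)=\sgn(s)(|s|-m2^{-m})^+$. For $n\ge1$ define
$X^n:L^p_1\to\Y$ by
$$X^n_{k,j}=Y_{k,j}+\sum_{k\le m<n}\tau_m(Y_{m+1,j}-Y_{m,j}),\quad(k,j)\in\Lambda.$$
For $k<n$, telescoping gives $|X^n_{k,j}-Y_{n,j}|\le\sum_{k\le m<n}m2^{-m}$. For $k\ge n$ we have
$X^n_{k,j}=Y_{k,j}$. So on the event
$\Omega_n:=\{|N_{k,j}|\le k\text{ for all }(k,j)\in\Lambda\text{ with }k\ge n\}$,
\begin{equation}\label{ER}
|X^n_{k,j}(u)-\<u_0,e_j\>|\le a_k,\quad(k,j)\in\Lambda.
\end{equation}
By the Gaussian tail bound, $\P(\Omega_n^c)\le\sum_{k\ge n}2^{k+1}\e^{-k^2/C}\to0$.

By \eqref{YY}, $X^n_{k,j}$ is Lipschitz with constant $C(n)2^{\theta k}$, so $X^n$ is Lipschitz.
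Since $\tau_m$ vanishes on $(-m2^{-m},m2^{-m})$, the pointwise Lipschitz constant of $X^n_{k,j}$ at $u$
is at most $C2^{\theta k}\Gamma$, where
$$\Gamma:=1+\sum_{(m,i)\in\Lambda}2^{\theta m}1_{\{|\frac12N_{m+1,i}-N_{m,i}|\ge m\}}.$$
The variable $\Gamma$ is independent of $u_0$, and $\E\Gamma^2<\infty$ by the same tail bound.
Summing over $\Lambda$ and using the reverse Fatou lemma, we get
\begin{equation}\label{SL}
\limsup_{\xi\to u}\frac{\|X^n(\xi)-X^n(u)\|_\Y}{\|\xi-u\|_p}\le C\Gamma,
\end{equation}
with $C$ independent of $n$.

(c) \emph{Proof of $\gamma\in\TT$.} Let $g$ be bounded and Lipschitz on $\Y$, and put
$$\bar g(f)=U^f(g),\qquad L(f)^2=U^f(|\nabla^+g|^2),\qquad g_n(\xi)=V^{X^n(\xi)}(g)=\int g(X^n(\xi)+y)\,V^0(\d y).$$
Then $g_n$ is bounded and Lipschitz on $L^p_1$. By \eqref{SL} and the reverse Fatou lemma,
$|\nabla^+g_n|(u)\le C\Gamma\,V^{X^n(u)}(|\nabla^+g|)$. By \eqref{DO} and \eqref{ER}, on $\Omega_n$ we
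thus have
$$|\nabla^+g_n|(u)\le C\Gamma L(u_0),\qquad|g_n(u)-\bar g(u_0)|^2\le\e^3\Var_{U^{u_0}}(g)\le CL(u_0)^2.$$
On $\Omega_n^c$ the two left sides are at most $C\Gamma\operatorname{Lip}(g)$ and $4\|g\|_\infty^2$
respectively. Since $\mu\in\A_p$, the law of $u$ satisfies a Poincar\'e inequality. Using the
independence of $\Gamma$ and $u_0$, we obtain
$$\Var_\mu(\bar g)\le2\Var(g_n(u))+2\E|g_n(u)-\bar g(u_0)|^2
\le C\mu(L^2)+C(g)\,\E[\Gamma^21_{\Omega_n^c}],$$
where $C$ depends on neither $g$ nor $n$. Letting $n\to\infty$, we arrive at
$$\Var_\gamma(g)=\int\Var_{U^f}(g)\,\mu(\d f)+\Var_\mu(\bar g)\le C\mu(L^2)=C\gamma(|\nabla^+g|^2).$$
By Lemma \ref{L1}(3), $\gamma\in\TT$.

(d) \emph{The H\"older map.} Let $f,f'\in\supp\mu$, $y\in\mathcal B_f$, $y'\in\mathcal B_{f'}$ and $k\ge1$.
For $j\le2^k$,
$$|\<f-f',e_j\>|\le(kj)^2\big(2^{\theta k}\|y-y'\|_\Y+4a_k\big).$$
For $j>2^k$, the boundedness of $\supp\mu$ gives $|\<f-f',e_j\>|\le C\le Cj^22^{-k}$. Hence
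$$\|f-f'\|_{-3}\le C\inf_{k\ge1}k^3\big(2^{\theta k}\|y-y'\|_\Y+2^{-k}\big)\le C_\alpha\|y-y'\|_\Y^\alpha,
\quad\alpha<\frac1{1+\theta}.$$
So $\Phi(y):=f$ for $y\in\mathcal B_f$ is well defined on $\bigcup_{f\in\supp\mu}\mathcal B_f$. It extends
to an $\alpha$-H\"older map from the closure $Z$ of this set into $\HH^{-3}$, and
$\gamma\circ\Phi^{-1}=\mu$. This proves the first assertion.

If $\mu$ is regular, then $\supp\mu$ is compact in $E$, so $\Phi(Z)\subset\supp\mu$. It is then enough
to know that $\|f-f'\|_\infty\le C_\vv\|f-f'\|_{-3}^{1-\vv}$ on $\supp\mu$ for every $\vv\in(0,1)$.
In the finite-dimensional case this is clear. In the smooth case it follows from
$$\|f\|_\infty\le C_m\big(\delta^m\|f\|_{C^m}+\delta^{-7/2}\|f\|_{-3}\big),\quad\delta\in(0,\tfrac12],\ m\ge1.$$
To see this, compare $f(x)$ with its integral against a one-sided mollifier of width $\delta$ which is
supported in $(0,1)$ and has vanishing moments of orders $1,\dots,m-1$ about $x$.
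\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}$(3)$]
By Assouad's embedding theorem \cite{A}, there are $m\ge1$, $c\ge1$ and $\Phi:[0,1]\to\R^m$ with
$$c^{-1}|s-s'|\le|\Phi(s)-\Phi(s')|^{1+\theta}\le c|s-s'|,\quad s,s'\in[0,1].$$
Identify $\R^m$ with the span of $e_1,\dots,e_m$, and let $\mu$ be the image of Lebesgue measure under
$\Phi$. Then $\mu$ is regular and belongs to $\Hol_{\alpha_p}(E)$.

In the spirit of Whitney's example \cite{Wh}, we use a function which is critical on this curve
without being constant on it:
$$\chi(y):=1\wedge\min_{s\in[0,1]}\big\{s+4c|y-\Phi(s)|^{1+\theta}\big\},\quad y\in\R^m.$$
It is bounded and Lipschitz. Let $s_*$ be a minimizer, let $s\in[0,1]$, and put
$\delta_*=|y-\Phi(s_*)|^{1+\theta}$ and $\delta=|y-\Phi(s)|^{1+\theta}$. As $\theta\le1$,
$$4c\delta_*\le|s-s_*|+4c\delta\le2c\delta_*+6c\delta,$$
so $\delta_*\le3\delta$. Consequently,
\begin{equation}\label{WH}
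\chi(\Phi(s))=s,\qquad|\nabla^+\chi|(y)\le C|y-\Phi(s)|^\theta,\quad s\in[0,1],\ y\in\R^m.
\end{equation}
For large $n$ let $g_n=\frac1n\sum_{k=n+1}^{2n}\chi(Y_k)$, where $Y_k=(Y_{k,j})_{j\le m}$. Write also
$N_k=(N_{k,j})_{j\le m}$. By \eqref{YY} and \eqref{WH}, $g_n(u)\to\Phi^{-1}(u_0)$ a.s., so
$\Var(g_n(u))\to\frac1{12}$. By the same two formulas, as $\|\xi\|_p\to0$,
$$g_n(u+\xi)-g_n(u)\le\frac Cn\sum_{k=n+1}^{2n}|N_k|^\theta\|\xi1_{\Delta_k}\|_p+o(\|\xi\|_p).$$
Since the $\Delta_k$ are disjoint, $\sum_{k=n+1}^{2n}\|\xi1_{\Delta_k}\|_p^2\le n^{1-\theta}\|\xi\|_p^2$.
The Cauchy--Schwarz inequality now gives $\E|\nabla^+g_n|^2(u)\le Cn^{-\theta}\to0$. So the law of $u$
satisfies no Poincar\'e inequality, and $\mu\notin\A_p$ by Lemma \ref{L1}(1).
\end{proof}

\section{Initial values with random amplitudes}

Let $0\ne\varphi\in E$, and let $X$ be a bounded real random variable with a median $x_0$. With the
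convention $0\cdot\infty=0$, define
$$B_n=\max_{\pm}\,\sup_{k\ge1}\ \P\big(\pm(X-x_0)>k2^{-n}\big)
\sum_{j=1}^k\frac{4^{-n}}{\P\big((j-1)2^{-n}<\pm(X-x_0)\le j2^{-n}\big)},$$
$$\beta=\limsup_{n\to\infty}\frac{\log^+B_n}{n\log4}\in[0,\infty].$$
The number $B_n$ is a version at scale $2^{-n}$ of the constant in Muckenhoupt's criterion \cite{M}.
According to that criterion, a probability measure $\gamma$ on an interval, with density $\varrho$ and
median $z_0$, satisfies a Poincar\'e inequality if and only if
\begin{equation}\label{MU}
\sup_z\ \min\big\{\gamma((-\infty,z]),\gamma([z,\infty))\big\}\,\Big|\int_{z_0}^z\frac{\d x}{\varrho(x)}\Big|<\infty.
\end{equation}

\begin{thm}\label{T4}
Assume {\bf(H)}, and let $\mu$ be the law of $X\varphi$. Then $P^\mu$ satisfies the TCI on $L^p_T$ if
$\beta<2/p$, and does not if $\beta>2/p$.
\end{thm}

\begin{proof}
By Theorem \ref{T2} we have to decide whether $\mu\in\A_p$. For given $n$, write $r=2^{-n}$,
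$J_j=((j-1)r,jr]$ and $m_j=\P(X-x_0\in J_j)$.

(1) Assume $\mu\in\A_p$ and let $\vartheta>2/p$. Apply Theorem \ref{T3}(2), and compose the H\"older map
with a continuous linear functional equal to $1$ at $\varphi$. This shows that $X-x_0$ has the law of
$\psi$ under some $\gamma\in\TT$, where $\psi:Z\to\R$ satisfies \eqref{HO} with
$\alpha=\frac1{1+\vartheta}$. By \eqref{AP} there is $\tilde\psi$ with $|\tilde\psi-\psi|\le r/4$ and
Lipschitz constant at most $Cr^{-\vartheta}$.

Fix $k\ge1$ and $\vv>0$, and let $b_j=(m_j+\vv)^{-1}$. Let $g$ be the Lipschitz function with $g(0)=0$
whose derivative is $b_j$ on the middle third of $J_j$ for $1\le j\le k$, and $0$ elsewhere. Then
$g\circ\tilde\psi$ vanishes on $\{\psi\le0\}$ and equals $\frac r3\sum_{j\le k}b_j$ on $\{\psi>kr\}$.
Moreover,
$$|\nabla^+(g\circ\tilde\psi)|\le Cr^{-\vartheta}\sum_{j\le k}b_j1_{J_j}(\psi).$$
Since $\gamma(\psi\le0)\ge\frac12$, the Poincar\'e inequality for $\gamma$ gives
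$$\P(X-x_0>kr)\Big(r\sum_{j\le k}b_j\Big)^2\le Cr^{-2\vartheta}\sum_{j\le k}b_j^2m_j
\le Cr^{-2\vartheta}\sum_{j\le k}b_j.$$
Divide by $\sum_{j\le k}b_j$, let $\vv\to0$, and repeat the argument for $-\psi$. We obtain
$B_n\le C4^{\vartheta n}$. As $\vartheta>2/p$ was arbitrary, $\beta\le2/p$.

(2) Assume $\beta<\vartheta<2/p$. Then $\sum_{n\ge n_0}2^{-\vartheta n}\sqrt{2B_n+1}<\infty$ for some $n_0$.
Let $q$ be the quantile function of $X-x_0$. For $n\ge n_0$ put $s_j=\P(X-x_0\le jr)$, $j\ge0$.
Since $B_n<\infty$, we have $m_j=s_j-s_{j-1}>0$ for all $j\ge1$ with $s_j<1$.

Define $q_n$ on $[\frac12,1)$ as follows. It vanishes up to $s_0$, increases linearly from $(j-1)r$ to
$jr$ on $[s_{j-1},s_j]$ for each $j\ge1$ with $s_j<1$, and is constant afterwards. Define $q_n$ on
$(0,\frac12]$ by the mirror construction. Then $q_n$ is non-decreasing, and $|q_n-q|\le2^{-n}$ outside a
finite set. For $s\in[s_{k-1},s_k]$ with $s_k<1$,
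$$(1-s)\int_{1/2}^s(q_n')^2\le(1-s_{k-1})\sum_{j<k}\frac{r^2}{m_j}+(1-s_k+m_k)\frac{r^2}{m_k}\le2B_n+1.$$
The same bound follows for all $s\ge\frac12$, and its mirror version holds for $s\le\frac12$.

Now let $\Sigma(s)=s+\sum_{n\ge n_0}2^{-\vartheta n}q_n(s)$. This function is bounded and absolutely
continuous, with $\Sigma'\ge1$. By Minkowski's inequality,
$$\sup_{s\in(0,1)}\min\{s,1-s\}\,\Big|\int_{1/2}^s(\Sigma')^2\Big|<\infty.$$
This is \eqref{MU} for the image $\gamma$ of Lebesgue measure under $\Sigma$. So $\gamma\in\TT$ by
Lemma \ref{L1}(3). Since every $q_n$ is non-decreasing, for $s,s'$ outside a countable set,
$$|q(s)-q(s')|\le\inf_{n\ge n_0}\big\{2^{\vartheta n}|\Sigma(s)-\Sigma(s')|+2^{1-n}\big\}
\le C|\Sigma(s)-\Sigma(s')|^{\frac1{1+\vartheta}}.$$
Hence $(x_0+q\circ\Sigma^{-1})\varphi$ agrees $\gamma$-a.e.\ with a $\frac1{1+\vartheta}$-H\"older map from
$\supp\gamma$ to $E$, which sends $\gamma$ to $\mu$. As $\frac1{1+\vartheta}>\alpha_p$,
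Theorem \ref{T3}(1) gives $\mu\in\A_p$.
\end{proof}

We close with three examples, all under {\bf(H)}. Note that a purely atomic law on $\R$ other than a
Dirac measure satisfies no Poincar\'e inequality. Indeed, the atoms can be covered by an open set $O$ of
small length, and a truncated primitive of $1_{O^c}$ then has positive variance and zero energy.
So, by \cite{WZ}, the TCI under the uniform distance fails in the first two examples.

\begin{exa}
Let $u_0(x)=\mathfrak c(\omega(x))$, where $\omega$ is a Brownian bridge and $\mathfrak c$ is the Cantor
function, extended by constants to $\R$. Each $u_0(x)$, $0<x<1$, is purely atomic and not constant.
Since $\mathfrak c$ is H\"older continuous with exponent $\log2/\log3$, Theorems \ref{T2} and
\ref{T3}(1) give the TCI on $L^p_T$ for $2\le p<2\log2/\log\frac32\approx3.42$.
\end{exa}

\begin{exa}\label{EX2}
Let $u_0=X\varphi$, where $\P(X=i2^{-k})=3^{-k}$ for $k\ge1$ and odd $i\in(0,2^k)$. The median is
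$\frac12$. Every open dyadic subinterval of $(0,1)$ of length $2^{-n}$ has probability $3^{-n}$. So the
half-open intervals in $B_n$ which lie in $[0,1]$ have probability at least $3^{-n}$, and for $n\ge2$
those with odd $j$ have probability $2\cdot3^{-n}$. Hence $B_n\asymp(3/2)^n$. By Theorem \ref{T4}, the
TCI on $L^p_T$ holds for $2\le p<p_*$ and fails for $p>p_*$, where
$$p_*=4\log2/\log\tfrac32\approx6.84.$$
\end{exa}

\begin{exa}
Let $u_0=X\varphi$, where $X$ has density $\frac{a+1}2|x|^a$ on $[-1,1]$, $a\ge0$. By \eqref{MU} and
Lemma \ref{L1}, $\mu\in\TT$ if and only if $a<1$. In contrast,
$$P^\mu\in\TT\text{ on }L^p_T\quad\text{if and only if}\quad a<1+\frac4p.$$
Indeed, $B_n\asymp2^{(a-1)n}$ for $a>1$ and $B_n=O(n)$ for $a\le1$. So $\beta=\frac12(a-1)^+$, and only the
case $a+1=2(1+\theta)$ remains. Choose $j$ with $\<\varphi,e_j\>\ne0$, and for large $n$ let
$$g_n=\frac1n\sum_{k=n+1}^{2n}\big((-1)\vee(2^k\hat Y_k)\big)\wedge1,\qquad\hat Y_k:=\frac{Y_{k,j}}{\<\varphi,e_j\>}.$$
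By \eqref{YY}, $g_n(u)\to\sgn X$ a.s.\ and $\P(|\hat Y_k(u)|\le2^{-k})\le C2^{-(a+1)k}$. A sum of
distinct powers of $2^{1+\theta}$ is comparable to its largest term, so
$$\E|\nabla^+g_n|^2(u)\le\frac C{n^2}\sum_{k=n+1}^{2n}4^{(1+\theta)k}\,\P\big(|\hat Y_k(u)|\le2^{-k}\big)\le\frac Cn.$$
Thus the Poincar\'e inequality fails, and $\mu\notin\A_p$.
\end{exa}

Finally, the non-degeneracy in {\bf(H)} cannot be removed. If $b=\sigma=0$ and $u_0=X\varphi$, the
solution is $XP_t\varphi$, and its law satisfies the TCI on $L^p_T$ exactly when the law of $X$ does.
In particular, the TCI then fails for every $p$ in Example \ref{EX2}.

\begin{thebibliography}{99}

\bibitem{A} P. Assouad, \emph{Plongements lipschitziens dans $\R^n$}, Bull. Soc. Math. France 111 (1983), 429--448.

\bibitem{BHT} I. Bailleul, M. Hoshino, R. Takano, \emph{Transportation cost inequalities for singular SPDEs}, arXiv:2511.19216.

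\bibitem{BWY} J. Bao, F.-Y. Wang, C. Yuan, \emph{Transportation cost inequalities for neutral functional stochastic equations}, arXiv:1205.2184.

\bibitem{BGMZ} J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt, \emph{Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence}, Bernoulli 24 (2018), 333--353.

\bibitem{BGL} S. G. Bobkov, I. Gentil, M. Ledoux, \emph{Hypercontractivity of Hamilton--Jacobi equations}, J. Math. Pures Appl. 80 (2001), 669--696.

\bibitem{BH} B. Boufoussi, S. Hajji, \emph{Transportation inequalities for stochastic heat equations}, Statist. Probab. Lett. 139 (2018), 75--83.

\bibitem{CM} D. Chafa\"{\i}, F. Malrieu, \emph{On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat. 46 (2010), 72--96.

\bibitem{CCN} H.-B. Chen, S. Chewi, J. Niles-Weed, \emph{Dimension-free log-Sobolev inequalities for mixture distributions}, arXiv:2102.11476.

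\bibitem{DGW} H. Djellout, A. Guillin, L. Wu, \emph{Transportation cost-information inequalities and applications to random dynamical systems and diffusions}, Ann. Probab. 32 (2004), 2702--2732.

\bibitem{FU} D. Feyel, A. S. \"Ust\"unel, \emph{Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space}, Probab. Theory Related Fields 128 (2004), 347--385.

\bibitem{GRS} N. Gozlan, C. Roberto, P.-M. Samson, \emph{A new characterization of Talagrand's transport-entropy inequalities and applications}, Ann. Probab. 39 (2011), 857--880.

\bibitem{KS} D. Khoshnevisan, A. Sarantsev, \emph{Talagrand concentration inequalities for stochastic partial differential equations}, arXiv:1709.07098.

\bibitem{LSZ} Y. Li, S. Shang, T. Zhang, \emph{Transportation cost inequalities for stochastic reaction diffusion equations on the whole line $\R$}, arXiv:2305.19739.

\bibitem{M} B. Muckenhoupt, \emph{Hardy's inequality with weights}, Studia Math. 44 (1972), 31--38.

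\bibitem{OV} F. Otto, C. Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. 173 (2000), 361--400.

\bibitem{PW} E. Priola, F.-Y. Wang, \emph{Gradient estimates for diffusion semigroups with singular coefficients}, J. Funct. Anal. 236 (2006), 244--264.

\bibitem{SZ} S. Shang, T. Zhang, \emph{Quadratic transportation cost inequalities under uniform distance for stochastic reaction diffusion equations driven by multiplicative space-time white noise}, arXiv:1904.13162.

\bibitem{SZ26} S. Shang, T. Zhang, \emph{Transportation-cost inequalities for invariant measures of stochastic reaction-diffusion equations driven by space-time white noise}, arXiv:2607.17087.

\bibitem{T} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. 6 (1996), 587--600.

\bibitem{V} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

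\bibitem{W} J. B. Walsh, \emph{An introduction to stochastic partial differential equations}, Lecture Notes in Math. 1180, Springer, 1986, 265--439.

\bibitem{WZ} F.-Y. Wang, T. Zhang, \emph{Talagrand inequality on free path space and application to stochastic reaction diffusion equations}, arXiv:1906.07543.

\bibitem{Wh} H. Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J. 1 (1935), 514--517.

\end{thebibliography}
\end{document}
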